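# Maximum Entropy and the Number of Rounds: When Can All Totals Be Uniform?

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum Entropy (MaxEnt) can be made representation independent by placing the uniform measure on the range of the constrained statistic. We determine exactly when this rule gives compatible answers for different numbers of repetitions of an experiment. Its measures are compatible if and only if the range is a product of multinomial count spaces. They then determine a unique exchangeable process. The MaxEnt distributions themselves are compatible if and only if, in addition, the constraint is satisfied by the uniform distribution.

## 1 INTRODUCTION

MaxEnt inferences depend on an underlying measure, and it is often unclear which one to use. Grünwald (2000) proposed to take the measure uniform over the values of the constrained statistic $\phi$, and showed that inferences about functions of $\phi$ then no longer depend on the sample space. He motivated the proposal by a gambling game that is repeated an unknown number of times. But in a repeated experiment, the total of $\phi$ over any set of rounds is itself a constrained statistic, with its own range and its own uniform measure. Can the proposal be followed for all these totals at once?

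For a coin, the requirement that all totals be uniform is Bayes' postulate, and the uniform prior meets it. Here we answer the question for every statistic on a finite space and every value of the constraint. We assume no model, no independence and no sufficiency. Sections 2 and 3 set up the problem. Section 4 states and interprets the results. Sections 5–7 prove the classification, and Section 8 proves uniqueness.

## 2 PRELIMINARIES

Let $\Omega_X$ be a finite sample space and $\phi:\Omega_X\to\mathbf R^k$ a statistic with range $A=\Omega_\phi$. The outcomes of successive rounds are $X_1,X_2,\ldots$. For a finite non-empty set $I$ of rounds, put
$$\phi_I=\sum_{i\in I}\phi(X_i).$$
If $|I|=n$, the range of $\phi_I$ is the $n$-fold sumset $nA=A+\cdots+A$.

Suppose that $\phi$ is known to have expectation $t$. An agent who sees only $\phi_I$ has the constraint $E[\phi_I]=nt$. Grünwald's rule tells her to maximize entropy relative to any measure that gives equal mass to all values of $\phi_I$. Whichever such measure she takes, her distribution for $\phi_I$ is
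$$Q_n=\arg\max\Big\{-\sum_{a\in nA}Q(a)\ln Q(a)\ :\ \sum_{a\in nA}Q(a)\,a=nt\Big\},\tag{1}$$
where $Q$ ranges over the distributions on $nA$.

**Regularity conditions** We assume that $\phi$ is not constant and that $t$ lies in the relative interior of the convex hull of $A$. Nothing is lost by this. If $t$ lies on the boundary, all $Q_n$ are confined to the corresponding face, and we replace $A$ by its intersection with that face.

## 3 MAXENT AND THE NUMBER OF ROUNDS

**Definition 1** *Let $\mathcal N$ be a set of positive integers. Distributions $R_n$ on $nA$ are* compatible on $\mathcal N$ *if, for every $N$, there is a distribution on $\Omega_X^N$ under which $\phi_I\sim R_{|I|}$ for all $I\subseteq\{1,\ldots,N\}$ with $|I|\in\mathcal N$.*

This is Grünwald's notion of compatibility, applied to all the agents together. His invariance result does not cover it, because totals over different sets of rounds do not determine each other.

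**Example 1 (two kinds of dice)** Let $A=\{1,\ldots,6\}$ and $t=3.5$. An agent who watches one throw finds six results equally likely. An agent who watches the sum of two throws finds eleven results equally likely. No pair of independent dice behaves like this, but the agents can still be reconciled. Draw $\theta$ uniformly from $[0,1]$ and, given $\theta$, let the throws be independent copies of $1+\mathrm{Binomial}(5,\theta)$. Then the sum of any $n$ throws is uniform on $\{n,\ldots,6n\}$.

Now let $A=\{0,1,3\}$. The uniform distribution on $A$ has mean $4/3$. The one on $3A=\{0,\ldots,7,9\}$ has mean $37/9$ rather than $4$, so the uniform distributions are incompatible.

Comparing means settles little in general, since every centrally symmetric $A$ passes that test. No fixed number of rounds suffices either. For $A=\{0,1,N+1\}$, a total of at most $N$ rounds determines the three counts. The uniform prior on the three probabilities therefore makes all these totals uniform. We will see that compatibility nevertheless fails later, for every $N\ge2$.

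## 4 WHEN THE AGENTS AGREE

**Definition 2** *The statistic $\phi$ is* multinomial *if*
$$A=\Big\{c+\sum_{j=1}^m\sum_{i=1}^{k_j}n_{ji}u_{ji}\ :\ n_{ji}\in\{0,1,2,\ldots\},\ \ \sum_{i}n_{ji}\le d_j\ \text{ for each }j\Big\}\tag{2}$$
*for some positive integers $m,k_j,d_j$, some $c\in\mathbf R^k$, and some vectors $u_{ji}\in\mathbf R^k$ that are linearly independent over the rationals.*

One value of such a $\phi$ encodes the counts in $m$ separate experiments. The $j$-th experiment consists of $d_j$ draws from $k_j+1$ categories.

The *Bayes process* for (2) is defined as follows. Draw probability vectors $\theta_1,\ldots,\theta_m$ independently, with $\theta_j$ uniform on the simplex over $k_j+1$ categories. Given these, generate all count vectors independently, the $j$-th one in each round being $\mathrm{Multinomial}(d_j,\theta_j)$.

Write $\bar t$ for the average of the elements of $A$. From now on, $\mathcal N$ is any set of positive integers with $\sum_{n\in\mathcal N}1/n=\infty$. Examples are all integers, all large integers, and the primes.

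**Theorem 1** *(a) The uniform distributions on the sets $nA$ are compatible on $\mathcal N$ if and only if $\phi$ is multinomial. (b) The MaxEnt distributions $Q_n$ are compatible on $\mathcal N$ if and only if $\phi$ is multinomial and $t=\bar t$.*

**Theorem 2** *Let $\phi$ be multinomial. The Bayes process is, in distribution, the only infinite exchangeable $A$-valued sequence whose $n$-th partial sum is uniform on $nA$ for all $n\in\mathcal N$.*

The 'if' parts of Theorem 1 are classical. Under a uniform prior, the counts in $nd_j$ multinomial draws are uniformly distributed. So the Bayes process makes every $\phi_I$ uniform, with mean $|I|\bar t$, and for $t=\bar t$ this is the distribution (1). To obtain a process on $\Omega_X$, choose each $X_i$ uniformly among the outcomes with the required value of $\phi$. The content of the theorems is that there are no other solutions.

### 4.1 GAMBLING INTERPRETATION

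In the Kelly game a measure is a list of odds. Suppose a bookmaker offers uniform odds on every total $\phi_I$, and $\phi$ is not multinomial. Theorem 1(a) and the separating hyperplane theorem give finitely many payoffs $f_I(\phi_I)$, each fair at his odds, whose sum is positive on every sequence of outcomes. So he can be made to lose with certainty. Restricting bets to totals over many rounds does not protect him.

If $\phi$ is multinomial, he is safe, and by Theorem 2 exchangeability fixes his odds on all other events concerning the $\phi(X_i)$. For the die, he must give probability $(5n+1)/(5n+6)$ to another six after an initial run of $n$ sixes.

### 4.2 FAMILIAR CONSTRAINTS

**One numerical constraint** A rational-valued $\phi$ is multinomial exactly when its range is an arithmetic progression. The range $\{0,1,\alpha\}$ with $\alpha>1$ qualifies exactly when $\alpha=2$ or $\alpha$ is irrational. For a die with mean $4.5$ the odds are compatible, but the MaxEnt distributions are not.

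**Marginal constraints** Let $X=(Y_1,\ldots,Y_l)$ range over a product of sets with at least two elements each. Let $\mathcal S$ be a family of non-empty index sets, none containing another. Let $\phi$ list the indicators of all configurations of $Y_S$, for $S\in\mathcal S$.

**Corollary 1** *For marginal constraints, the uniform distributions are compatible on $\mathcal N$ if and only if the sets in $\mathcal S$ are disjoint.*

*Proof.* Disjoint sets clearly give (2). Conversely, assume (2). No three 0/1 vectors are collinear, so all $d_j=1$. The $u_{ji}$ are integer vectors, so they are independent over $\mathbf R$. Hence the affine functions of $\phi$ are exactly the sums $\sum_jf_j(Z_j)$, where $Z_j$ is the category drawn in experiment $j$.

Such a sum takes at least three values if two of its terms are non-constant. So each indicator in $\phi$ depends on a single $Z_j$, and mutually exclusive indicators depend on the same one. If distinct $S,S'\in\mathcal S$ overlapped, one $Z_j$ would therefore determine $Y_{S\cup S'}$. Every function of $Y_{S\cup S'}$ would then be affine in $\phi$. This is impossible, since no member of $\mathcal S$ contains $S\cup S'$. ∎

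In particular, compatibility fails for the constraints of a Naive Bayes model with two or more features, and for those of a Markov chain of length three or more.

## 5 COMPATIBILITY AS A RANDOM POLYNOMIAL

**Coordinates** Translate so that $0\in A$. The group generated by $A$ is isomorphic to some $\mathbf Z^r$, and we regard $A$ as a subset of $\mathbf Z^r$. Let $K\subset\mathbf R^r$ be its convex hull, and let $\pi:\mathbf R^r\to\mathbf R^k$ be the linear map that returns the original values. The letter $v$ always denotes a vertex of $K$. We must show that, in suitable lattice coordinates, $K$ is a product of dilated standard simplices and $A=K\cap\mathbf Z^r$.

Choose $\tau$ in the interior of $K$ with $\pi\tau=t$, and put $L=\pi^T(\mathbf R^k)$. By the usual duality, $Q_n(a)\propto e^{b_n\cdot a/n}$, where $b_n$ minimizes over $L$ the convex function
$$\Lambda_n(b)=\ln\Big(n^{-r}\sum_{a\in nA}e^{b\cdot(a/n-\tau)}\Big).\tag{3}$$

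Let $U_v$ be the set of primitive integer vectors along the edges leaving $v$. We call $K$ *smooth* if every $U_v$ is a basis of $\mathbf Z^r$. We write $z^a=\prod_i z_i^{a_i}$.

**Tools** We use four standard facts.

1. *Ehrhart and Brion* (see Beck & Robins, 2015). There is a polynomial $h$ with $h(0)=1$ and $h(n)=|nK\cap\mathbf Z^r|$ for $n\geq 1$. If $K$ is smooth, then for $n\ge1$,
$$\sum_{a\in nK\cap\mathbf Z^r}z^a=\sum_vz^{nv}c_v(z),\qquad c_v(z)=\prod_{u\in U_v}\frac1{1-z^u}.\tag{4}$$

2. *Blaschke* (see Rudin, 1987, Chapter 15). Let $F$ be holomorphic on a right half-plane, with $|F(s)|\le C(1+|s|)^Ce^{C\,\mathrm{Re}\,s}$ for some $C$. If $F$ vanishes on a set of positive integers with divergent reciprocal sum, then $F=0$.

3. *Landau* (see Widder, 1941, Chapter II). Let $W>0$ be a bounded random variable. Suppose that for $s>0$, $E[W^s]$ agrees with a function holomorphic near the real interval $(s_1,\infty)$. Then $E[W^s]$ is finite and agrees with that function on the whole interval.

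4. *Independence of powers.* Functions $z^\gamma$ on the positive orthant, with real exponent vectors distinct modulo $\mathbf Z^r$, are linearly independent over the rational functions. In one variable, so are the functions $y^\gamma(\ln y)^j$, $j\ge0$. This follows by continuation around the coordinate hyperplanes.

**Lemma 1** *If distributions $R_n$ are compatible on $\mathcal N$, there is a random probability vector $(p_a)_{a\in A}$ whose generating function $p(z)=\sum_ap_az^a$ satisfies*
$$E[p(z)^n]=\sum_aR_n(a)z^a\qquad(n\in\mathcal N).\tag{5}$$

*Proof.* Take the distribution on $\Omega_X^N$ from Definition 1, and let $p^{(N)}$ be the empirical distribution of $\phi(X_1),\ldots,\phi(X_N)$. Then $E[p^{(N)}(z)^n]$ is the generating function of the total of $n$ rounds sampled with replacement. These rounds are distinct with probability at least $1-n^2/N$, and in that case their total has distribution $R_n$. Any weak limit point of $p^{(N)}$ satisfies (5). ∎

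By (5), the mean of $R_n$ is $n$ times a fixed vector. If the $R_n$ are uniform, that vector lies in the relative interior of the convex hull, and $R_n=Q_n$ for this choice of $t$. So the 'only if' part of Theorem 1(a) follows from that of Theorem 1(b). *For the rest of the proof we assume (5) with $R_n=Q_n$.*

**Lemma 2** *The $b_n$ converge, $K$ is smooth, and $nA=nK\cap\mathbf Z^r$ for all large $n$.*

*Proof.* **The limiting density.** A lattice point of $nK$ has the form $\sum_v\lambda_vv$, with $\lambda_v\ge0$ and $\sum_v\lambda_v=n$. It therefore equals
$$\sum_v\lfloor\lambda_v\rfloor v+x,\qquad x\in lK\cap\mathbf Z^r,\quad l=n-\sum_v\lfloor\lambda_v\rfloor.\tag{6}$$
Only finitely many pairs $(x,l)$ occur. Each is an integer combination of the vectors $(a,1)$, $a\in A$. Adding one large multiple $(a_0,n_0)$ of $\sum_a(a,1)$ makes all coefficients non-negative. Hence $a_0+(nK\cap\mathbf Z^r)\subseteq(n+n_0)A$, and $nA$ misses only $O(n^{r-1})$ lattice points of $nK$.

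It follows that $\Lambda_n(b)\to\Lambda(b)=\ln\int_Ke^{b\cdot(x-\tau)}dx$. The limit is coercive and has positive definite Hessian, so $b_n$ tends to its minimizer $b_\infty$ on $L$. Let $f$ be the probability density on $K$ proportional to $e^{b_\infty\cdot x}$. Then $Q_n(a)\sim n^{-r}f(a/n)$, uniformly on $nA$. By (5) and the law of large numbers, the random mean $\mu=\sum_ap_aa$ has density $f$.

**Smoothness.** Move any given vertex to the origin. Let $C$ be the cone generated by $A$, and put
$$C^+=\Big\{\sum_{a\ne0}\lambda_aa:\lambda_a\ge0,\ \sum_{a\ne0}\lambda_a\ge1\Big\},\qquad W=C\setminus C^+\subseteq K.$$
If $1-p_0\ge\epsilon$, then $\mu\in\epsilon C^+$. So, as $\epsilon\downarrow0$,
$$P(p_0>1-\epsilon)\ge P(\mu\in\epsilon W)\sim f(0)\,\mathrm{vol}(W)\,\epsilon^r.$$
Integrating against $n(1-\epsilon)^{n-1}d\epsilon$ gives
$$E[p_0^n]\ge(1+o(1))\,r!\,\mathrm{vol}(W)f(0)\,n^{-r}.$$
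A total is $0$ only if every term is $0$, so along $\mathcal N$ we also have $E[p_0^n]=Q_n(0)\sim f(0)n^{-r}$. Hence $\mathrm{vol}(W)\le1/r!$.

Every ray of $C$ enters $C^+$ through a facet whose hyperplane misses the origin. Such a facet is the convex hull of points of $A$. The pyramids over these facets with apex $0$ tile the closure of $W$. Each has volume at least $1/r!$, with equality only for a simplex spanned by a lattice basis. So there is just one pyramid, and it is such a simplex. Thus $K$ is smooth and $v+U_v\subseteq A$ for every $v$.

**No gaps.** For each pair $(x,l)$ in (6) and each $v$, the vector $x-lv$ is now a sum of elements of $U_v$. So $x+(n_1-l)v\in n_1A$ for one sufficiently large $n_1$. When $n$ is large, some $\lfloor\lambda_v\rfloor$ exceeds $n_1$, and the point (6) lies in $nA$. ∎

## 6 A COMPLEX NUMBER OF ROUNDS

For positive $z$, the random number $p(z)$ lies between the positive constants $\min_az^a$ and $\max_az^a$. Therefore
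$$\Psi(s,z)=E[p(z)^s]$$
is an *entire* function of $s$. We use this twice: here to show that the constraint is inactive, and in Section 7 to find the shape of $K$.

**Lemma 3** *$b_n=0$ for all large $n$.*

*Proof.* **Interpolating $b_n$.** Put
$$\Phi(\epsilon,b)=\sum_ve^{b\cdot v}\prod_{u\in U_v}\frac{\epsilon}{1-e^{\epsilon b\cdot u}}.$$
Multiply $\Phi$ by the linear forms $b\cdot u$, one for each edge direction up to sign. The product is holomorphic near $(0,b_\infty)$. By (4) it vanishes on the hyperplanes $b\cdot u=0$ when $\epsilon=1/n$, and hence for all small $\epsilon$. So $\Phi$ itself is holomorphic there.

By Lemma 2, $\ln\Phi(\epsilon,b)-b\cdot\tau$ equals $\Lambda_n(b)$ at $\epsilon=1/n$ for large $n$, and hence equals $\Lambda(b)$ at $\epsilon=0$. The implicit function theorem gives a function $b(s)$, holomorphic near $s=\infty$, with $b(n)=b_n$ for large $n$. Define
$$\alpha_v(s)=\frac{e^{b(s)\cdot v}}{s^r\,\Phi(1/s,b(s))},\qquad\eta_v(s,z)=\alpha_v(s)\prod_{u\in U_v}\frac1{1-e^{b(s)\cdot u/s}z^u}.$$

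Fix a closed ball $B$ in the positive orthant on which no $z^u$ equals $1$. For $R$ large and $z\in B$, the $\eta_v$ are bounded and holomorphic on $R<|s|\le\infty$. By (4) and (5),
$$\Psi(s,z)=\sum_vz^{sv}\eta_v(s,z)\tag{7}$$
holds at all large $s\in\mathcal N$. By Blaschke's theorem and analytic continuation, it holds for all $|s|>R$.

**The $\eta_v$ are rational in $s$.** Consider the equations
$$D(z)\Psi(s,z)=\sum_vz^{sv}G_v(z)\qquad(z\in B).\tag{8}$$
The unknowns are the coefficients of Laurent polynomials $D,G_v$, with exponents in a fixed, sufficiently large finite set. This is a homogeneous linear system whose entries are entire in $s$. Clearing denominators in (7) gives a non-zero solution for each $|s|>R$. So all maximal minors vanish identically, and Cramer's rule gives a solution that is entire in $s$ and not identically zero.

For real irrational $s>R$, equations (7) and (8) and the independence of powers give $G_v=D\eta_v$. By continuation this holds for all $|s|>R$. In particular $D$ is not identically zero. So, for $z$ in an open subset of $B$, the function $\eta_v=G_v/D$ is meromorphic in $s$ on the whole Riemann sphere. It is therefore rational in $s$.

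**Conclusion.** The function $1/\eta_v$ is a Laurent polynomial in $z$. By interpolation its coefficients are rational in $s$. Hence $\alpha_v(s)$ and $e^{b(s)\cdot u/s}$ are rational.

Let $v'=v+du$ be the other end of the edge in direction $u\in U_v$, and put $\lambda(s)=d\,b(s)\cdot u/s$. Both $e^{\lambda}$ and $e^{s\lambda}=\alpha_{v'}/\alpha_v$ are rational. Taking logarithmic derivatives, so is $\lambda=(s\lambda)'-s\lambda'$. A pole of $\lambda$ would be an essential singularity of $e^\lambda$, so $\lambda$ is constant. Since $\lambda(\infty)=0$, it is zero. As $U_v$ is a basis, $b(s)=0$. ∎

Call $z\in(\mathbf R\setminus\{0\})^r$ *generic* if no $z^u$ equals $1$. Lemma 3 and Blaschke's theorem give
$$h(s)E[p(z)^s]=\sum_vz^{sv}c_v(z)\qquad(s\in\mathbf C,\ z\text{ positive and generic}).\tag{9}$$
In particular, we have the identity of Laurent polynomials
$$h(n)E[p(z)^n]=\sum_{a\in nK\cap\mathbf Z^r}z^a\qquad\text{for every }n\ge1.\tag{10}$$
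The case $n=1$ shows that $A=K\cap\mathbf Z^r$ and that $t=\pi E[\mu]=\bar t$. It remains to find the shape of $K$.

Applying Blaschke's theorem to (10), for even $n$, gives for all $s>0$ and all generic real $z$
$$h(s)E\big[|p(z)|^s\big]=\sum_v|z^v|^sc_v(z),\qquad h(s)E[p_v^s]=1.\tag{11}$$
From (9) at $s=0$ we have $\sum_vc_v=1$. Letting $s\downarrow0$ in (11) therefore shows that $p(z)\ne0$ almost surely, and that $p_v>0$ almost surely. It also follows from (11) that $h>0$ on $[0,\infty)$.

## 7 A NEGATIVE NUMBER OF ROUNDS

Let $F$ be a facet of $K$. For a polytope $T$, let $w_F(T)$ be the length of its image under the primitive integer linear form normal to $F$. We examine (9) near $s=-1/w_F(K)$.

**Lemma 4** *For each facet $F$, with $q=w_F(K)$, there are lattice polytopes $K'$ and $T$ such that $K=K'+qT$ and $w_F(T)=1$.*

*Proof.* Take a vertex of $F$ as origin and its edge vectors as basis, with the last one leaving $F$. The last coordinate, the *height*, is $0$ on $F$ and has maximum $q$ on $K$. Write $z=(x,y)$ and $v=(v',w)$ accordingly.

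Fix a positive $x$ such that the monomials $x^a$, $a\in\mathbf Z^{r-1}$, have distinct values. Almost every positive $x$ qualifies. (If $r=1$, there is no $x$.) Put $g(y)=p(x,y)=\sum_{i=0}^qg_iy^i$, and note that $g_q>0$ almost surely. We claim that

> with positive probability, all $q$ roots of $g$ coincide.

Suppose not. By (9), for all but finitely many $y>0$,
$$E[g(y)^s]=\sum_{w=0}^qy^{sw}\rho_w(s,y),\qquad\rho_w(s,y)=\frac1{h(s)}\sum_{v\text{ of height }w}x^{sv'}c_v(x,y).\tag{12}$$

**Step 1: the possible poles.** Fix $s_0\in[-1/q,0)$. Let $\rho_{w,j}(y)$ be the coefficient of $(s-s_0)^{-j}$ in $\rho_w$; it is rational in $y$. The left side of (12) is entire, so its residue at $s_0$ vanishes:
$$\sum_wy^{s_0w}\sum_{j\ge1}\rho_{w,j}(y)\frac{(w\ln y)^{j-1}}{(j-1)!}=0.$$

If $s_0>-1/q$, the exponents $s_0w$ are distinct modulo $1$. By the independence of powers, every $\rho_w$ with $w>0$ is regular at $s_0$. By (12), so is $\rho_0$.

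If $s_0=-1/q$, only the exponents for $w=0$ and $w=q$ are congruent. So $\rho_w$ is regular for $0<w<q$, and $\rho_q$ has at most a simple pole, with residue $\sigma(y)$, say. Then $\rho_0$ also has at most a simple pole, with residue $-\sigma(y)/y$.

**Step 2: the residue is zero.** Let $J$ be a compact interval of negative numbers on which $(x,y)$ is generic. By (11), Step 1 and Landau's theorem,
$$E\big[|g(y)|^s\big]=\sum_w|y|^{sw}\rho_w(s,y)\qquad(y\in J,\ s>-1/q).$$
The two residues cancel for positive $y$, but for negative $y$ they add. Thus
$$\lim_{s\downarrow-1/q}E\Big[(s+1/q)\int_J|g(y)|^sdy\Big]=\int_J\frac{2\sigma(y)}{|y|}\,dy.\tag{13}$$

Let $\zeta_1,\ldots,\zeta_q$ be the complex roots of $g$. Since $g(1)$ is bounded below by a positive constant, there is a non-random $c>0$ such that, on $J$,
$$|g(y)|\ge g(1)\prod_i\frac{|y-\zeta_i|}{1+|\zeta_i|}\ge c\prod_i\min(1,|y-\zeta_i|).$$
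For $-1/q<s<0$, Hölder's inequality now gives
$$\int_J|g(y)|^sdy\le c^s\Big(|J|+\frac2{1+qs}\Big).$$
So the random variable in (13) is uniformly bounded. It tends to $0$ whenever the roots do not all coincide, because $|g|^{-1/q}$ is then integrable on $J$. By our supposition and dominated convergence, (13) is zero for every $J$. Hence $\sigma=0$, and all $\rho_w$ are regular on $(-1/q-\delta,\infty)$ for some $\delta>0$.

**Step 3: a contradiction as $y\to\infty$.** Every $c_v(x,y)$ has a finite limit as $y\to\infty$. A vertex of height less than $q$ has an upward edge, so its $c_v$ is $O(1/y)$. A vertex of $F$ has exactly one upward edge vector, and by smoothness this vector has height $1$. For such a vertex, $y\,c_v(x,y)$ tends to a limit $\gamma_v\ne0$. The exponential sum $\gamma(s)=\sum_{v\in F}\gamma_vx^{sv'}$ is therefore not identically zero.

For $s>0$, divide (12) by $y^{sq}$ and let $y\to\infty$. This gives $E[g_q^s]=\rho_q(s,\infty)$. By Step 2 and Landau's theorem, $E[g_q^s]<\infty$ for all $s>-1/q-\delta$.

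Choose $s\in(-1/q-\delta,-1/q)$ with $\gamma(s)h(s)\ne0$. Since $g(y)\ge g_qy^q$ for $y>0$,
$$y\,E[g(y)^s]\le y^{1+qs}E[g_q^s]\to0.$$
Now multiply the right side of (12) by $y$. The terms with $0<w<q$ are $O(y^{sw})$ and the term with $w=q$ is $O(y^{1+qs})$, so all of these tend to $0$. The term with $w=0$ tends to $\gamma(s)/h(s)\ne0$. This contradiction proves the claim.

**Step 4: factorization.** The roots of $g$ coincide exactly when
$$q^qg_q^{q-1}g(y)=(qg_qy+g_{q-1})^q\quad\text{for all }y.$$
The $g_i$ are polynomials in $x$. By the claim and Fubini's theorem, there is a realization of $p$, with all $p_v>0$, for which this identity holds on a set of $x$ of positive measure. It then holds for all $x$.

Let $\ell(x,y)$ be the irreducible factor of $qg_qy+g_{q-1}$ that has degree one in $y$. It does not divide $g_q$, so $\ell^q$ divides $p$. The Newton polytope of $p$ (the convex hull of its exponents) is $K$, and Newton polytopes add under multiplication. Take $T$ and $K'$ to be the Newton polytopes of $\ell$ and $p/\ell^q$. The latter polynomial does not involve $y$, so $w_F(T)=1$. ∎

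**Lemma 5** *A smooth lattice polytope with the property in Lemma 4 is, in suitable lattice coordinates, a product of dilated standard simplices.*

*Proof.* Choose $F$ with $q=w_F(K)$ maximal, and write $K=K'+qT$. For every facet $G$,
$$w_G(K')+q\,w_G(T)=w_G(K)\le q.$$
Widths are integers, so either $w_G(T)=0$, or $w_G(T)=1$ and $w_G(K')=0$. Apply this to the facets through one vertex, whose normals form a system of lattice coordinates. We find that $K'$ and $T$ vary in disjoint sets of coordinates. So $K=K'\times qT$ up to translation.

Both factors are smooth. The factor $K'$ has smaller dimension than $K$, and it inherits the property in Lemma 4 by projection. By induction it is a product of the required kind, or a point.

The polytope $T$ has width $1$ with respect to each of its facets. Place a vertex at the origin with its edges along the axes, so that the unit vectors are vertices. Every facet not through the origin is the zero set of an integer affine function that takes only the values $0$ and $1$ at the vertices. Its inequality is therefore $\sum_{i\in S}x_i\le1$ for some set $S$. By smoothness, each unit vector lies on exactly one such facet. So the sets $S$ partition the coordinates, and $T$ is a product of standard simplices. ∎

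Together with $A=K\cap\mathbf Z^r$ and $t=\bar t$ from Section 6, this proves Theorem 1.

## 8 ONLY ONE PRIOR

We now prove Theorem 2. By de Finetti's theorem, the given sequence is i.i.d. conditionally on a random $p$. This $p$ satisfies (5) with uniform distributions, and hence (10).

Homogenize $p$, so that it has degree $d_j$ in a block $z_j$ of $k_j+1$ variables. The Bayes process corresponds to
$$p^\circ(z)=\prod_j(\theta_j\cdot z_j)^{d_j}.$$
For each real $z$, the bounded random variables $p(z)$ and $p^\circ(z)$ have the same moments, and therefore the same distribution.

**Real roots.** Fix a real vector $\xi$ and a positive vector $\nu$, and put $R=1+\max_i|\xi_i|/\nu_i$. Let $\omega$ be the arcsine distribution on $[-R,R]$. For complex $\zeta$, the classical formula for its logarithmic potential gives
$$\int\ln|\lambda-\zeta|\,d\omega(\lambda)\ge\ln(R/2),$$
with equality exactly when $\zeta\in[-R,R]$. The polynomial $\lambda\mapsto p(\xi+\lambda\nu)$ has leading coefficient $p(\nu)$, so
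$$\int\ln|p(\xi+\lambda\nu)|\,d\omega(\lambda)-\ln p(\nu)\ge\Big(\sum_jd_j\Big)\ln(R/2).$$

For $p^\circ$ all roots lie in $[-R,R]$, and equality holds. The integrand is bounded above and $\ln p(\nu)$ is bounded, so by Fubini's theorem the left side has the same expectation for $p$ as for $p^\circ$. Hence $p(\xi+\lambda\nu)$ almost surely has only real roots. This holds simultaneously for all rational $\xi,\nu$, and by continuity for all $\xi,\nu$. In particular, $p$ almost surely has no zero whose coordinates all lie in the open upper half-plane $H$.

**The blocks separate.** Let $a,b$ be positive vectors in one block, and let the remaining variables $z'$ lie in $H$. The polynomial $\lambda\mapsto p(b+\lambda a,z')$ has no root in $H$. By homogeneity in the block it has none in $-H$, and its leading coefficient $p(a,z')$ is non-zero. So its roots are real, and so is the ratio $p(b,z')/p(a,z')$.

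A real-valued holomorphic function of $z'$ is constant. Thus the ratio does not depend on $z'$, and $p$ factors as $\prod_jf_j(z_j)$. We normalize so that $f_j(\mathbf 1)=1$.

**Each factor is a power.** Fix $j$ and a real vector $\xi$ in its block, and put $d=d_j$. By real-rootedness,
$$f_j(\mathbf 1+\lambda\xi)=\prod_{i=1}^d(1+\lambda\kappa_i)=1+e_1\lambda+e_2\lambda^2+\cdots$$
with real $\kappa_i$. Therefore
$$(d-1)e_1^2-2de_2=\sum_{i<l}(\kappa_i-\kappa_l)^2\ge0.$$
The expectation of the left side is determined by the polynomials $E[p]$ and $E[p^2]$, and it is zero for $p^\circ$. So the $\kappa_i$ are almost surely equal, and $f_j(\mathbf 1+\xi)=(1+e_1/d)^d$. Here $e_1$ is linear in $\xi$. Letting $\xi$ run through the rational vectors, we get $f_j(z_j)=(\vartheta_j\cdot z_j)^{d_j}$ for a random probability vector $\vartheta_j$.

The mean $\mu$ of $p$ is thus $(d_1\vartheta_1,\ldots,d_m\vartheta_m)$. By the proof of Lemma 2, with $b_\infty=0$, it is uniform on $K$. So the $\vartheta_j$ are independent and uniform, and $p$ is distributed as $p^\circ$. ∎

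## 9 FINAL REMARKS

**Open ends** The proof gives no bound, in terms of $A$, on the number of rounds after which incompatibility appears. We also do not know whether the condition $\sum_{n\in\mathcal N}1/n=\infty$ can be weakened to $\mathcal N$ being infinite.

**Related Work** Stigler (1982) stressed that Bayes' postulate concerns the distribution of the observable total. Its version for several categories is Johnson's combination postulate; see Zabell (1989). Banerjee and Richardson (2013) weaken the postulate for exchangeable trials. These works start from counts and derive the prior. To our knowledge, the converse question of which statistics admit the postulate has not been considered. Uniform totals of finitely many *independent* dice are classified by Gasarch and Kruskal (1999) and Morrison (2018). Evans and Zhou (1999) show that the distributions of the partial sums do not in general determine an exchangeable sequence, so Theorem 2 is not an instance of a general identifiability result. Bartlett et al. (2013) classify horizon independence for a different minimax strategy, normalized maximum likelihood, within one-parameter exponential families.

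Similar conditions occur in toric geometry. The comparison of means in Example 1 corresponds to Ono's (2011) obstruction to Chow semistability. Toric metrics with all multiples balanced give solutions of (10) in which $K$ is smooth from the outset and $p$ is confined to one exponential family; Arezzo et al. (2012) conjectured that such metrics are homogeneous. In our problem $A$ and the distribution of $p$ are arbitrary.

Several ingredients of the proofs are borrowed. The sumset estimate in Lemma 2 is due to Khovanskii (1992). The volume argument there is the toric form of the fact that multiplicity one implies smoothness. Reading root multiplicities from the poles of $\int|g|^s$ is standard in singularity theory. The end of Lemma 5 is a special case of the theorem of Kaibel and Wolff (2000) on simple 0/1-polytopes. Section 8 uses standard ideas about polynomials with the half-plane property (Choe et al., 2004).
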